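# A RANDOMIZED NEWTON APPROACH FOR SAMPLING UNDER STATE CONSTRAINTS AND FROM POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs measure at temperature $\mu$ of a linear-quadratic control problem with state constraints is a Gaussian field conditioned on infinitely many inequalities. We construct a sampler for it whose steps solve the linear systems of an interior point method. If the states are $\beta$-Hölder continuous on a bounded domain in $\mathbb R^d$ and a Slater point exists, one sample from a warm start needs $\mu^{-d/(3d+2\beta)-o(1)}$ such systems as $\mu\to0$, in function space. For the uniform distribution on a polytope in $\mathbb R^n$, the method needs $n$ systems from a warm start and $n^{3/2}$ from a given inscribed ball, up to logarithmic factors. For an isotropic polytope with polynomially many facets, the warm start bound is $n^{2/3+o(1)}$. These rates assume exact arithmetic and polynomially bounded warmness and inverse accuracy. The main geometric step shows that the constraints near a typical point obstruct only few directions.

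**Key words.** state constraints, Gibbs measure, Newton systems, polytope sampling, mixing time, mesh independence

## 1. Introduction

This paper treats the sampling counterpart of the problem

$$\text{(P)}\qquad \min_{(y,u)\in Y\times U} Q(y,u)+\frac\alpha2\|u\|_U^2\quad\text{s.t.}\quad y\ge y_a\ \text{in }\bar\Omega,\quad Ay+Bu=g.$$

The assumptions follow Kruse and Ulbrich [15]. The domain $\Omega\subset\mathbb R^d$ is bounded, $U$ is a Hilbert space, and $Y$ embeds continuously into $C^{0,\beta}(\bar\Omega)\ni y_a$, where $0<\beta\le1$. The operators $A$ and $B$ are linear and bounded, $A$ is invertible, $Q$ is a continuous convex quadratic, and $\alpha>0$. Some solution $(y^\circ,u^\circ)$ of the state equation satisfies $y^\circ\ge y_a+\tau^\circ$ with $\tau^\circ>0$.

Let $\hat j$ be the reduced objective. We want to draw states from the measure $\Pi_\mu$ that formally gives weight $e^{-\hat j(u)/\mu}$ to each admissible control. It is the posterior of a linear Gaussian inverse problem with a pointwise bound on the state.

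Kruse and Ulbrich bounded the number of Newton steps for (P) in function space. They tolerate a constraint violation of order roughly $\varepsilon$ and let the objective, with a weight of order $\varepsilon^{-2}$, supply self-concordance. In finite dimensions, barriers yield samplers as well as optimization methods. We therefore ask how many Newton systems one sample from $\Pi_\mu$ requires.

Three families of samplers bear on this question.

- The preconditioned Crank–Nicolson (pCN) method [5] has a dimension-independent spectral gap under suitable hypotheses [8], but those results give no polynomial dependence on $1/\mu$.
- Proximal samplers treat a Gaussian multiplied by $e^{-f}$, with $f$ convex and $L$-Lipschitz, in about $L^2$ evaluations of $f$ [7]. For an exact penalty in (P), this is about $1/\mu$.
- Barrier-based samplers work on polytopes in $\mathbb R^n$ with $m$ facets. Up to logarithms, the published warm start bounds known to us are $mn$ for the Dikin walk [11], $n^{5/2}$ for the John walk (with $n^2$ conjectured) [2], and $mn^{2/3}$ [18] and $m^{1/3}n^{4/3}$ [6] for Riemannian Hamiltonian Monte Carlo. None is below $n^{5/3}$. Cold starts are treated in [14, 18].

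The third family evaluates a metric at the current point, and the variation of that metric forces short steps. Our method builds its metric from noisy observations of the current point, doubling the weight of each constraint that an observation violates. Given the observations, the point is exactly a truncated Gaussian. A Newton step with noise, damped only by a logarithm, then preserves the target distribution.

Call $\nu$ *$M$-warm* for $\pi$ if $\nu\le M\pi$. For polynomially bounded $M$ and inverse accuracy, we prove the following bounds on the number of Newton systems:

- $\mu^{-d/(3d+2\beta)-o(1)}$ for $\Pi_\mu$ from a warm start, and $\mu^{-1/2}$ times as many without one (Theorem 3.2);
- $n$ for any polytope from a warm start, and $n^{3/2}$ from a given inscribed ball, up to logarithms of $m$ and of the aspect ratio (Theorem 4.1);
- $n^{2/3+o(1)}$ from a warm start for isotropic polytopes with polynomially many facets (Theorem 4.1).

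We know of no earlier linear or sublinear bound on the number of Newton systems for these classes of polytopes. As in [15], we count exactly solved linear systems. For dense unstructured constraints, samplers with cheaper steps may need less arithmetic. Our constants are large, and we make no claim about practical efficiency.

Several ingredients come from earlier work. Doubling the weights of violated constraints is Clarkson's device [4]. Resampling after Gaussian observations underlies proximal samplers and localization schemes [3, 17]. Drawing Gaussians by linear solves, within an auxiliary variable sampler, appears in [22]. Our final move is a pCN step. The isoperimetric inequality we need is a variant of one by Jiang and Chen [9]. The closest relative of the geometric Theorem 2.13 that we know is Nazarov's bound on the Gaussian surface area of a polytope; see [13]. The exponent $2/3$ also occurs, by a different mechanism, in the minimization of a maximum of affine functions [1].

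Section 2 develops the method with estimates that do not involve the dimension. Section 3 applies it to (P), and section 4 to polytopes.

## 2. Sampling under linear inequality constraints

On $\mathbb R^n$ let $q(x)=\frac\varsigma2|x|^2+b^Tx$ with $\varsigma\in\{0,1\}$, and let $s_1,\dots,s_m$ be affine functions with gradients $a_i\ne0$. Set

$$K_t:=\{x:\ s_i(x)+t>0\ \text{for all } i\},\qquad Z(t):=\int_{K_t}e^{-q},\qquad v:=\max\{0,-s_1,\dots,-s_m\}.$$

The target and its penalized version are the probability measures

$$\pi\propto e^{-q}\mathbf 1_{K_0},\qquad \pi_\varepsilon\propto e^{-q-v/\varepsilon}.$$

The letters $c,C$ denote positive universal constants, and $\ell_0$ is a sufficiently large universal constant. The following assumption is in force throughout this section.

**Assumption 2.1.** The numbers $\varepsilon>0$ and $\ell\ge\ell_0$ satisfy:

- (A1) $0<Z(t)\le Z(0)e^{t/(2\varepsilon)}<\infty$ for $t\ge0$.
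- (A2) $\operatorname{Var}_{\pi_\varepsilon}f\le \mathbb E_{\pi_\varepsilon}|\nabla f|^2$ for Lipschitz $f$.
- (A3) $m\le e^\ell$, and $|a_i|\le\varepsilon e^\ell$ and $\mathbb E_\pi s_i\le\varepsilon e^\ell$ for all $i$.

We use two standard facts about measures proportional to $e^{-|x|^2/2-\phi}$ with $\phi$ convex [16]. They satisfy the Poincaré inequality with constant one, so (A2) is automatic for $\varsigma=1$. Also, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

We write $|u|_H^2:=u^THu$. Distances between distributions are in total variation. A *Newton system* is a linear system with matrix $\kappa I+\sum_ip_ia_ia_i^T$, where $\kappa>0$ and $p_i\ge0$.

### 2.1. Preliminaries

**Lemma 2.2.** *We have $\pi_\varepsilon(K_0)\ge\frac12$, hence $\pi\le2\pi_\varepsilon$, and $\pi_\varepsilon(v>10\varepsilon\ell)\le2e^{-5\ell}$. The set*

$$X_1:=\{x:\ v(x)\le10\varepsilon\ell,\ \ s_i(x)\le\varepsilon e^{7\ell}\ \text{for all } i\}$$

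*satisfies $\pi_\varepsilon(X_1^c)\le6e^{-5\ell}$.*

*Proof.* By Fubini's theorem and (A1),

$$\int e^{-q-v/\varepsilon}=\frac1\varepsilon\int_0^\infty Z(t)e^{-t/\varepsilon}\,dt\in[Z(0),2Z(0)].$$

The integral over $\{v>t_0\}$ is at most the part $t>t_0$ of the right-hand integral, which is at most $2Z(0)e^{-t_0/(2\varepsilon)}$. This gives the first claims.

Let $\bar s_i:=\mathbb E_{\pi_\varepsilon}s_i$. By (A2), $\mathbb E_{\pi_\varepsilon}|s_i-\bar s_i|\le|a_i|$, so $|\mathbb E_\pi s_i-\bar s_i|\le2|a_i|$. Thus $\mathbb E_{\pi_\varepsilon}|s_i|\le4\varepsilon e^\ell$. Markov's inequality and a union bound finish the proof. ∎

**Definition 2.3.** The *shifted slacks* and the *local seminorm* at $x$ are

$$D_i(x):=s_i(x)+v(x)+\varepsilon\ge\varepsilon,\qquad \|u\|_x:=\max_i\frac{|a_i^Tu|}{D_i(x)}.$$

We call $x$ *$(r,\rho)$-regular* if some subspace $V$ of codimension at most $r$ satisfies $\rho|P_Va_i|\le D_i(x)$ for all $i$. Here $P_V$ is the orthogonal projection.

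*Remark 2.4.* Regularity means that, after $r$ directions are discarded, a ball of radius $\rho$ around $x$ respects the shifted constraints. Every point is $(\min\{n,m\},1)$-regular. Every point is also $(0,\varepsilon/\max_i|a_i|)$-regular. The complexity will be governed by $r+\rho^{-2}$, so the second choice is the analogue of the weight $\varepsilon^{-2}$ in [15].

### 2.2. The method

Fix $1\le r\le e^\ell$ and $e^{-\ell}\le\rho\le1$, and set

$$T:=\lceil300\ell\rceil,\qquad \kappa:=\frac{400T}{\rho^2},\qquad h:=\frac1{28\ell}.$$

**Algorithm RNSUB (one randomized Newton step)**

> **Input:** $x\in\mathbb R^n$.
>
> Draw a standard exponential variable $E$. Set $\tau:=v(x)+\varepsilon E$ and $p_i^0:=\varepsilon^{-2}e^{-17\ell}$.
>
> **FOR** $t=0,\dots,T-1$:
> - Set $M_t:=\kappa I+\sum_ip_i^ta_ia_i^T$ and draw $o_t\sim N(x,M_t^{-1})$.
> - Set $p_i^{t+1}:=2p_i^t$ if $s_i(o_t)+\tau\le0$, and $p_i^{t+1}:=p_i^t$ otherwise.
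>
> Set $F(z):=q(z)+\frac12\sum_t|z-o_t|_{M_t}^2$, $\ H:=\nabla^2F$, and $n_x:=-H^{-1}\nabla F(x)$.
>
> Draw $x^+\sim N\big(x+hn_x,\ h(2-h)H^{-1}\big)$.
>
> **RETURN** $x^+$ if $x^+\in K_\tau$, and $x$ otherwise.

**Algorithm RNS (randomized Newton sampler)**

> **Input:** a starting point $x$ and a number $N$.
>
> **FOR** $j=1,\dots,\lceil2\ell\rceil$:
> - Repeat $N$ times: with probability $\frac12$, replace $x$ by RNSUB$(x)$.
> - **IF** $x\in K_0$, **RETURN** $x$.
>
> **RETURN** $x$.

A vector with law $N(0,M_t^{-1})$ is given by $M_t^{-1}\big(\sqrt\kappa\,\xi+\sum_i\sqrt{p_i^t}\,\xi_ia_i\big)$, with independent standard Gaussians $\xi\in\mathbb R^n$ and $\xi_i\in\mathbb R$. The matrix $H$ has the same form. Hence RNSUB solves $T+1$ Newton systems.

**Lemma 2.5.** *If $x\sim\pi_\varepsilon$, its conditional law given $(\tau,o_0,\dots,o_{T-1})$ is proportional to $e^{-F}\mathbf 1_{K_\tau}$. The kernel $\mathcal P$ of RNSUB is reversible for $\pi_\varepsilon$.*

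*Proof.* The pair $(x,\tau)$ has density proportional to $e^{-q(x)-\tau/\varepsilon}$ on $\{\tau>0,\ x\in K_\tau\}$. Each $M_t$ is a function of $(\tau,o_0,\dots,o_{t-1})$ alone. Thus the normalizing factors of the observation densities do not involve $x$, which proves the first claim.

Since $x+n_x$ minimizes $F$, the move $x\mapsto x^+$ is a Gaussian autoregression that is reversible for $e^{-F}$. Rejection makes it reversible for $e^{-F}\mathbf 1_{K_\tau}$. Averaging over $\tau$ and the observations gives the second claim. ∎

### 2.3. Analysis of one step

Write $\hat s_i:=s_i(x)+\tau$ and $\sigma_i:=|a_i|_{H^{-1}}$. Call $\tau$ *moderate* if $\frac1{20}\le E\le4$. This fails with probability less than $0.07$, and it implies

$$\tfrac1{20}D_i(x)\le\hat s_i\le4D_i(x).\tag{2.1}$$

**Lemma 2.6.** *Fix an $(r,\rho)$-regular $x\in X_1$ and a moderate $\tau$.*

1. *The sums $W_t:=\sum_ip_i^t\hat s_i^2$ satisfy $\mathbb EW_t\le3(1+Tr)$ for $t\le T$.*
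2. *With probability at least $1-e^{-\ell}$, we have $\sigma_i<\hat s_i$ for all $i$.*

*Proof.* (1) We have $\hat s_i\le\varepsilon e^{8\ell}$, so $W_0\le1$. Put $B_t:=M_t-\kappa I$. The weight $p_i^t$ is doubled only if $|a_i^T(o_t-x)|\ge\hat s_i$. Therefore $W_{t+1}-W_t\le|o_t-x|_{B_t}^2$.

Let $V$ be as in Definition 2.3, with codimension $k\le r$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B_t$. The conditional expectation of $|o_t-x|^2_{B_t}$ is

$$\sum_j\frac{\lambda_j}{\kappa+\lambda_j}\le k+\frac1\kappa\sum_{j>k}\lambda_j\le r+\frac1\kappa\sum_ip_i^t|P_Va_i|^2\le r+\frac{W_t}T.$$

The second inequality is Ky Fan's principle, and the third uses (2.1). Hence $\mathbb EW_t\le(1+1/T)^T(1+Tr)$.

(2) Fix $i$ and call round $t$ *open* if $|a_i|_{M_t^{-1}}\ge\hat s_i$. Since $M_t$ increases, the open rounds form an initial segment. In an open round, the weight doubles with probability at least $\mathbb P(N(0,1)\le-1)>\frac17$. Thus $Y_t:=(p_i^0/p_i^t)\mathbf 1_{\{t\text{ open}\}}$ satisfies $\mathbb EY_t\le(13/14)^t$.

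We also have $|a_i|^2_{M_t^{-1}}\le1/p_i^t$. In an open round this gives $p_i^t\le400/\varepsilon^2$, so $Y_t\ge e^{-17\ell}/400$. Round $T-1$ is therefore open with probability at most $400e^{-4\ell}$. Sum over $i$ and use $H\succeq M_{T-1}$. ∎

The weights depend on the noise, so $n_x$ can be biased towards a constraint. A translation argument controls this bias.

**Lemma 2.7.** *There is a set $X_2$ with $\pi_\varepsilon(X_2^c)\le e^{-5\ell}$ such that RNSUB, started at any $(r,\rho)$-regular $x\in X_1\cap X_2$, rejects with probability at most $0.1$.*

*Proof.* Let $\mathcal B_i$ be the event that $\sigma_j<\hat s_j$ for all $j$ and $a_i^Tn_x<-7\ell\sigma_i$. Let $x\sim\pi_\varepsilon$ and condition on $\tau$ and the observations, so that $\mathcal B_i$ becomes a set of points $x$.

Put $u:=H^{-1}a_i/\sigma_i$. Then $|u|_H=1$ and $|a_j^Tu|\le\sigma_j$, so $\mathcal B_i-u\subset K_\tau$. For $x\in\mathcal B_i$,

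$$F(x-u)=F(x)+\frac{a_i^Tn_x}{\sigma_i}+\frac12\le F(x)-7\ell+\frac12.$$

Lemma 2.5 now gives $\mathbb P(\mathcal B_i)\le e^{1/2-7\ell}$. Let $X_2$ consist of the starting points from which $\bigcup_i\mathcal B_i$ has probability at most $0.01$. By Markov's inequality, $\pi_\varepsilon(X_2^c)\le200e^{-6\ell}\le e^{-5\ell}$.

Now fix $x$ as in the statement. Except with probability $0.08+e^{-\ell}$, we have $\sigma_i<\hat s_i$ and $a_i^Tn_x\ge-7\ell\sigma_i$ for all $i$. In that case

$$s_i(x^+)+\tau>\sigma_i\Big(\tfrac34+\sqrt{h(2-h)}\,\xi_i\Big),$$

where each $\xi_i$ is standard normal. The bracket is negative with probability at most $e^{-9/(64h)}\le e^{-3\ell}$. A union bound finishes the proof. ∎

**Lemma 2.8.** *Let $\Delta:=c\,\ell^{-3/2}(r+\rho^{-2})^{-1/2}$ with $c$ small enough. If $x,y\in X_1\cap X_2$ are $(r,\rho)$-regular and $\max\{|y-x|,\|y-x\|_x\}\le\Delta$, then $\mathcal P(x,\cdot)$ and $\mathcal P(y,\cdot)$ have distance at most $\frac12$.*

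*Proof.* We have $s_i(y)\ge s_i(x)-\Delta D_i(x)\ge-v(x)-\Delta\varepsilon$. If $v(x)>0$, an index attaining $v(x)$ has $D_i(x)=\varepsilon$. Together these facts give $|v(y)-v(x)|\le\Delta\varepsilon$. The two laws of $\tau$ thus have distance at most $\Delta$.

Fix a $\tau$ that is moderate for $x$, and compare the laws of $(o_0,\dots,o_{T-1},x^+)$ for the two starting points. By the chain rule, their relative entropy is

$$\frac12\,\mathbb E\Big[\sum_t|y-x|^2_{M_t}+\frac{(1-h)^2}{h(2-h)}|y-x|_H^2\Big]\le\frac1{2h}\,\mathbb E|y-x|_H^2,$$

with expectations taken for the start $x$. By (2.1) and Lemma 2.6, this is at most

$$\frac{\Delta^2}{2h}\Big(1+T\kappa+400\sum_t\mathbb EW_t\Big)\le C\ell^3(r+\rho^{-2})\Delta^2.$$

For small $c$, Pinsker's inequality shows that the two laws of $x^+$ have distance at most $\Delta+0.07+0.1\le0.3$. Rejections add at most $0.2$ by Lemma 2.7. ∎

### 2.4. Isoperimetry and mixing

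For points $x,y$ of a convex body, let $e,x,y,f$ lie in this order on the chord $[e,f]$. Their cross-ratio distance is

$$\frac{|x-y|\,|e-f|}{|e-x|\,|y-f|}\ \ge\ \frac{|x-y|}{\min\{|e-x|,|y-f|\}}.$$

Suppose the body is partitioned into measurable sets $S_1,S_2,S_3$, and $S_1,S_2$ have cross-ratio distance at least $\eta$. Then every log-concave probability measure $\nu$ on it satisfies [21, Theorem 2.5]

$$\nu(S_3)\ge\eta\,\nu(S_1)\nu(S_2).\tag{2.2}$$

Intersecting with large balls extends this to unbounded convex sets.

**Lemma 2.9** (cf. [9]). *Let $S_1,S_2\subset\{v\le10\varepsilon\ell\}$ be measurable, and let $S_3$ be the complement of their union in $\mathbb R^n$. If $\max\{|y-x|,\|y-x\|_x\}\ge\Delta$ for all $x\in S_1$ and $y\in S_2$, then*

$$\pi_\varepsilon(S_3)+e^{-5\ell}\ge\frac\Delta{99\ell}\,\pi_\varepsilon(S_1)\pi_\varepsilon(S_2).$$

*Proof.* Set $\eta:=\Delta/(11\ell)$.

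*Part I.* Let $\nu\propto e^{-|x|^2/2-\phi}$ with $\phi$ convex and finite. We claim that

$$\nu(S_3)+e^{-5\ell}\ge\tfrac\eta2\,\nu(S_1)\nu(S_2).\tag{2.3}$$

It suffices to prove this for $\nu$ conditioned on $\{v\le10\varepsilon\ell\}$. That measure is the marginal of the log-concave density proportional to $e^{-t-\phi(x)}$ on the convex set

$$\mathcal D:=\{(x,t):\ v(x)\le10\varepsilon\ell,\ t\ge|x|^2/2\}.$$

The height $t-|x|^2/2$ is standard exponential and independent of $x$. Let $\hat S_j$, $j=1,2$, consist of the points above $S_j$ with height at most $5\ell$. Take one point from each, above $x$ and $y$.

Suppose $\|y-x\|_x\ge\Delta$. For some $i$ we then have $|a_i^T(y-x)|\ge\Delta D_i(x)\ge\eta\,(s_i(x)+10\varepsilon\ell)$. Since $s_i+10\varepsilon\ell\ge0$ on $\mathcal D$, the chord ends within $1/\eta$ segment lengths of one of the two points.

Suppose instead $|y-x|\ge\Delta$. Extend the segment by $\lambda$ times its length beyond the point of smaller height. The height there is at most $5\ell-\lambda^2\Delta^2/2$, which is negative for $\lambda=1/\eta$.

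In both cases the cross-ratio distance is at least $\eta$. Now (2.2) gives (2.3).

*Part II.* We use a variance argument from [12]. Let $x\sim\pi_\varepsilon$, $o\sim N(x,I)$, and $f:=\mathbf 1_{S_1}(x)$. The conditional law $\nu_o$ of $x$ has the form in Part I, so its covariance is at most $I$. Hence

$$|\nabla_o\mathbb E[f\,|\,o]|^2=|\operatorname{Cov}(f,x\,|\,o)|^2\le\operatorname{Var}(f\,|\,o).$$

Poincaré constants are subadditive under convolution, so the law of $o$ has constant at most $2$. The law of total variance gives $\operatorname{Var}f\le3\,\mathbb E\operatorname{Var}(f\,|\,o)$. By (2.3),

$$\operatorname{Var}(f\,|\,o)\le\nu_o(S_1)\nu_o(S_2)+\nu_o(S_3)\le\tfrac3\eta\big(\nu_o(S_3)+e^{-5\ell}\big).$$

Take expectations and use $\pi_\varepsilon(S_1)\pi_\varepsilon(S_2)\le\operatorname{Var}f$. ∎

**Theorem 2.10.** *Suppose the points that are not $(r,\rho)$-regular have $\pi_\varepsilon$-measure at most $3e^{-5\ell}$. Run RNS with $N=\lceil C\ell^6(r+\rho^{-2})\rceil$ from a distribution that is $e^\ell$-warm for $\pi$. Then its output has distance at most $e^{-\ell}$ from $\pi$, and it solves at most $C\ell^8(r+\rho^{-2})$ Newton systems.*

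*Proof.* *Conductance.* Let $X$ be the set of regular points of $X_1\cap X_2$, so $\pi_\varepsilon(X^c)\le10e^{-5\ell}$. Given $S$ with $\pi_\varepsilon(S)\le\frac12$, put $\mathcal Q(S):=\int_S\mathcal P(x,S^c)\,d\pi_\varepsilon$ and

$$S_1:=\{x\in X\cap S:\mathcal P(x,S^c)<\tfrac14\},\qquad S_2:=\{y\in X\setminus S:\mathcal P(y,S)<\tfrac14\}.$$

By Lemma 2.8, these sets satisfy the hypothesis of Lemma 2.9. By reversibility, $\pi_\varepsilon(S_3)\le8\mathcal Q(S)+10e^{-5\ell}$. Either $\pi_\varepsilon(S_3)\ge\pi_\varepsilon(S)/2$, or $\pi_\varepsilon(S_1)\pi_\varepsilon(S_2)\ge\pi_\varepsilon(S)/8$. In both cases,

$$8\mathcal Q(S)+11e^{-5\ell}\ge\frac{\Delta}{792\ell}\,\pi_\varepsilon(S).$$

Since $\Delta\ge c\ell^{-3/2}e^{-\ell}$, it follows that $\mathcal Q(S)\ge c\frac\Delta\ell\big(\pi_\varepsilon(S)-e^{-3\ell}\big)$.

*Mixing.* We apply [20, Corollary 1.5]. If a lazy reversible chain has flow at least $\varphi\,(\pi_\varepsilon(S)-s)$ out of every $S$ with $s<\pi_\varepsilon(S)\le\frac12$, then $N$ steps from an $M$-warm start leave distance at most $Ms+M(1-\varphi^2/2)^N$. With $s=e^{-3\ell}$, one pass of the outer loop therefore brings every $3e^\ell$-warm start for $\pi_\varepsilon$ within $\delta_0:=6e^{-2\ell}$ of $\pi_\varepsilon$.

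*Termination.* Let $J:=\lceil2\ell\rceil$. Let $\nu_j$ be the law of the state after $j$ passes, restricted to the event that no feasibility test has succeeded, and let $m_j$ be its mass. By Lemma 2.2 and invariance, $\nu_j\le2e^\ell\pi_\varepsilon$.

Apply the mixing estimate to $\nu_j+(1-m_j)\pi_\varepsilon$. One pass maps $\nu_j$ to a measure that differs from $m_j\pi_\varepsilon$ by at most $\delta_0$ on every set. Thus $m_{j+1}\le m_j/2+\delta_0$, and the successful outputs have a law within $J\delta_0$ of a multiple of $\pi$ on every set. The total error is at most $m_J+2J\delta_0\le2^{-J}+(2J+2)\delta_0\le e^{-\ell}$. At most $JN(T+1)$ systems are solved. ∎

### 2.5. Typical points are regular

We begin with Gaussian measures. In the next two statements, $s_1,\dots,s_m$ are arbitrary nonconstant affine functions on a Euclidean space, with gradients $a_i$ and $m\le e^\ell$. Set $\theta:=\ell^{-1/2}$ and $K:=\{x:s_i(x)\ge0\text{ for all }i\}$.

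**Lemma 2.11.** *Let $\psi(b):=\mathbb E(\xi-b)_+^2$ with $\xi$ standard normal. Then $\psi(b-4\theta)\le C\psi(b)+Ce^{-\ell}$ for all $b\in\mathbb R$.*

*Proof.* For $b<0$, use $\psi(b-4\theta)\le2\psi(b)+2$ and $\psi(b)\ge\frac12$. For $b\ge0$, a change of measure gives $\psi(b-4\theta)\le\mathbb E[(\xi-b)_+^2e^{4\theta\xi}]$. The event $\xi\le2\sqrt\ell$ contributes at most $e^8\psi(b)$. Its complement has probability at most $e^{-2\ell}$, so it contributes at most $Ce^{-\ell}$ by the Cauchy–Schwarz inequality. ∎

**Lemma 2.12.** *Let $\gamma=N(z,H^{-1})$ and $\sigma_i:=|a_i|_{H^{-1}}$, and let $p_i\ge0$ satisfy $\sum_ip_ia_ia_i^T\preceq H$. For $u\ge1$,*

$$\gamma\Big\{x\in K:\ \sum_{i:\ s_i(x)\le3\theta\sigma_i}p_i\sigma_i^2>C\ell u\Big\}\le e^{-u}.$$

*Proof.* We may assume $\gamma(K)>e^{-u}$. The functions

$$f_\lambda(x):=\Big(\sum_ip_i\big(\lambda\sigma_i-s_i(x)\big)_+^2\Big)^{1/2}$$

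are 1-Lipschitz for $|\cdot|_H$. Since $f_0$ vanishes on $K$, Gaussian concentration gives $\mathbb Ef_0\le\sqrt{2u}$. The Poincaré inequality then gives $\mathbb Ef_0^2\le2u+1$.

We have $\mathbb Ef_\lambda^2=\sum_ip_i\sigma_i^2\,\psi(s_i(z)/\sigma_i-\lambda)$ and $p_i\sigma_i^2\le1$. By Lemma 2.11,

$$\mathbb Ef_{4\theta}^2\le C\,\mathbb Ef_0^2+Cme^{-\ell}\le Cu.$$

By concentration again, $f_{4\theta}^2\le Cu$ outside a set of measure $e^{-u}$. The sum in the statement is at most $f_{4\theta}^2/\theta^2$. ∎

Lemma 2.12 concerns fixed weights. To adapt the weights to the point, we let them depend on Gaussian observations, which keeps the conditional law Gaussian.

**Theorem 2.13.** *Let $\gamma=N(z,\omega^2I)$ with $\omega|a_i|\le\varepsilon e^\ell$ for all $i$. Let $u\ge1$ and $\Gamma:=e^{C\sqrt{\ell\ln\ell}}$. Outside a set of $\gamma$-measure at most $\ell e^{-u}$, every $x$ with $\min_is_i(x)\ge\varepsilon/2$ admits a subspace $V$ with*

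$$\operatorname{codim}V\le\Gamma u\qquad\text{and}\qquad\frac\omega\Gamma|P_Va_i|\le s_i(x)\quad\text{for all } i.$$

*Proof.* Rescale so that $\omega=1$, and set

$$k:=\big\lceil\sqrt{\ell/\ln\ell}\,\big\rceil,\qquad\Lambda:=1+6\ell^2,\qquad\Theta:=e^{3\ell/k}.$$

Both $\Lambda^k$ and $\Theta$ are at most $e^{C\sqrt{\ell\ln\ell}}$.

*Part I: Observations.* Draw $x\sim\gamma$. Start with $H_0:=I$ and $p_i^0:=\varepsilon^{-2}e^{-3\ell}$, and write $\sigma_i^t:=|a_i|_{H_t^{-1}}$. In round $t=0,\dots,k-1$, observe $o_t\sim N(x,(6\ell^2H_t)^{-1})$ and set

$$I_t:=\{i:\ s_i(o_t)\le2\theta\sigma_i^t\}.$$

Then observe $a_i^Tx$ for each $i\in I_t$, with independent Gaussian noise of variance $1/(\Lambda(\Theta-1)p_i^t)$. Given all observations so far, $x$ is Gaussian with precision

$$H_{t+1}:=\Lambda\Big(H_t+(\Theta-1)\sum_{i\in I_t}p_i^ta_ia_i^T\Big).$$

Set $p_i^{t+1}:=\Lambda\Theta p_i^t$ for $i\in I_t$, and $p_i^{t+1}:=\Lambda p_i^t$ otherwise. By induction, $\sum_ip_i^ta_ia_i^T\preceq H_t$.

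Let $\mathcal E$ be the event that $|a_i^T(o_t-x)|\le\theta\sigma_i^t$ for all $i$ and $t$. For every fixed $x$, it has probability at least $1-2kme^{-3\ell}\ge\frac12$. On $\mathcal E$,

$$\{i:s_i(x)\le\theta\sigma_i^t\}\subset I_t\subset\{i:s_i(x)\le3\theta\sigma_i^t\}.\tag{2.4}$$

Let $\mathcal F$ be the event that, for some $t<k$, the point $x$ lies in the exceptional set of Lemma 2.12 for $(H_t,p^t)$. Applying that lemma conditionally on the earlier observations gives $\mathbb P(\mathcal F)\le ke^{-u}$.

*Part II: The subspace.* Suppose that $\min_is_i(x)\ge\varepsilon/2$ and that $\mathcal E\setminus\mathcal F$ occurs. By (2.4) and $\ln\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$,

$$\ln\det(\Lambda^{-k}H_k)\le\Theta\sum_{t<k}\sum_{i\in I_t}p_i^t(\sigma_i^t)^2\le Ck\Theta\ell u.$$

All eigenvalues of $\Lambda^{-k}H_k$ are at least one, so at most $Ck\Theta\ell u$ of them exceed $e$. Let $V$ be spanned by the eigenvectors of the others. Then $|P_Va_i|^2\le e\Lambda^k(\sigma_i^k)^2$.

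It remains to show $s_i(x)>\theta\sigma_i^k$. Suppose not. Since $\sigma_i^t$ decreases in $t$, (2.4) gives $i\in I_t$ for all $t<k$. Hence $(\sigma_i^k)^2\le1/p_i^k\le\varepsilon^2$, and so $s_i(x)\le\theta\varepsilon<\varepsilon/2$, a contradiction. Thus $V$ has both properties.

*Part III: Conclusion.* Let $\mathcal N$ be the set of points with $\min_is_i\ge\varepsilon/2$ that admit no such subspace. By Part II, $\{x\in\mathcal N\}\cap\mathcal E\subset\mathcal F$. Therefore $\frac12\gamma(\mathcal N)\le ke^{-u}$, and $2k\le\ell$. ∎

We return to Assumption 2.1 and compare $\pi_\varepsilon$ with Gaussians at scale $\omega$.

**Lemma 2.14.** *Let $V_0$ be a subspace of codimension $r_0$, let $w:=\max_i|P_{V_0}a_i|$, and let $0<\omega\le1$. Put $u_0:=16\sqrt\ell\,\omega w/\varepsilon$. The points that are not $\big(r_0+\Gamma(u_0+7\ell),\ \omega/\Gamma\big)$-regular have $\pi_\varepsilon$-measure at most $3e^{-5\ell}$.*

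*Proof.* Translate so that $\pi_\varepsilon$ has mean zero. This changes only $b$ and the constant terms. Write $\pi_\varepsilon=e^{-\phi}\lambda$, where $\lambda(dx):=e^{-\varsigma|x|^2/2}dx$ and $\phi=b^Tx+v/\varepsilon+\text{const}$. Integration by parts gives $\varepsilon b=-\mathbb E_{\pi_\varepsilon}\nabla v\in\operatorname{conv}\{0,a_1,\dots,a_m\}$. Hence

$$|\phi(y)-\phi(x)|\le\frac2\varepsilon\max_i|a_i^T(y-x)|.\tag{2.5}$$

Let $\mathcal R(x,\cdot)$ be the law of

$$y=x-\big(1-\sqrt{1-\varsigma\omega^2}\,\big)P_{V_0}x+\omega P_{V_0}\xi,\qquad\xi\sim N(0,I).$$

This kernel is reversible for $\lambda$. Let $x\sim\pi_\varepsilon$. We have

$$|a_i^T(y-x)|\le\varsigma\omega|a_i^TP_{V_0}x|+\omega|a_i^TP_{V_0}\xi|.$$

By concentration, each term exceeds $4\sqrt\ell\,\omega w$ with probability at most $2e^{-8\ell}$. So (2.5) gives $\phi(y)-\phi(x)\le u_0$ except with probability $4e^{-7\ell}$. For every measurable $\mathcal N$, reversibility now yields

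$$\pi_\varepsilon(\mathcal N)\le4e^{-7\ell}+e^{u_0}\iint\mathbf 1_{\mathcal N}(x)e^{-\phi(y)}\mathcal R(x,dy)\lambda(dx)\le4e^{-7\ell}+e^{u_0}\sup_y\mathcal R(y,\mathcal N).$$

Let $\mathcal N$ be the set of nonregular points with $v\le10\varepsilon\ell$. For each $x\in\mathcal N$ there is an integer $1\le j\le21\ell$ with $v(x)+\varepsilon/2\le j\varepsilon/2\le v(x)+\varepsilon$. Then

$$\varepsilon/2\le s_i(x)+j\varepsilon/2\le D_i(x)\quad\text{for all } i.$$

The measure $\mathcal R(y,\cdot)$ is Gaussian with covariance $\omega^2I$ on $y+V_0$. For each $j$, apply Theorem 2.13 on this space to the functions $s_i+j\varepsilon/2$, with $u=u_0+7\ell$. Functions that are constant there impose no condition on $V$ and are omitted. We obtain $\mathcal R(y,\mathcal N)\le21\ell^2e^{-u_0-7\ell}$.

Thus $\pi_\varepsilon(\mathcal N)\le e^{-5\ell}$. Lemma 2.2 covers the points with $v>10\varepsilon\ell$. ∎

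### 2.6. The complexity estimate

**Theorem 2.15.** *Let Assumption 2.1 hold. Let $V_0$ be any subspace, with codimension $r_0$, and set $w:=\max_i|P_{V_0}a_i|$. For suitable $r,\rho,N$, Algorithm RNS turns an $e^\ell$-warm start for $\pi$ into a sample within distance $e^{-\ell}$ of $\pi$, using at most*

$$C\ell^8r_0+e^{C\sqrt{\ell\ln\ell}}\Big(1+\frac w\varepsilon\Big)^{2/3}$$

*Newton systems.*

*Proof.* Use Lemma 2.14 with $\omega:=(1+w/\varepsilon)^{-1/3}$. Both $\omega^{-2}$ and $\omega w/\varepsilon$ are at most $(1+w/\varepsilon)^{2/3}$. By (A3), $\rho:=\omega/\Gamma\ge e^{-\ell}$. By Remark 2.4, we may replace the resulting $r$ by $\min\{r,m\}\le e^\ell$. Theorem 2.10 applies. ∎

*Remark 2.16.* If $\int(d\nu/d\pi)^2d\pi\le3$, conditioning $\nu$ on $\{d\nu/d\pi\le e^\ell/2\}$ gives an $e^\ell$-warm distribution within distance $6e^{-\ell}$ of $\nu$. From such a start $\nu$, the error in Theorems 2.10 and 2.15 is at most $7e^{-\ell}$. Markov kernels do not increase distances, so these errors add up along a sequence of targets in which each is such a start for the next.

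## 3. Application to optimal control with state constraints

### 3.1. The Gibbs measure

Equip $U$ with the equivalent scalar product $\hat j''$. Then $\hat j(u)=\frac12\|u-u_0\|^2+\text{const}$, where $u_0$ now denotes the unconstrained minimizer. The state has the form $y(u)(z)=y(0)(z)+\langle a(z),u\rangle$, and for some $L$,

$$\|a(z)\|\le L,\qquad\|a(z)-a(z')\|\le L|z-z'|^\beta.$$

Let $G$ be the centered Gaussian field with covariance $\langle a(z),a(z')\rangle$. By chaining and Gaussian concentration, $G$ has a version in $C^{0,\beta/2}(\bar\Omega)$ whose norm has Gaussian tails; see [19]. Let $\gamma_u$ be the law of $y(u)+\sqrt\mu\,G$, and define

$$\Pi_\mu:=\gamma_{u_0}(\ \cdot\mid y\ge y_a\text{ in }\bar\Omega).$$

For finite-dimensional $U$, this is the law of the state under the density proportional to $e^{-\hat j/\mu}$ on the admissible controls.

Fix $\mu_0\le1$ with $\mathbb P(\sqrt{\mu_0}\,\|G\|_\infty<\tau^\circ/2)\ge\frac12$. The number $\mu_0$ and the constants $C_*$ below can be chosen to depend only on $d$, $\beta$, $L$, $\operatorname{diam}\Omega$, $\tau^\circ$, $\|u_0-u^\circ\|$, and the Hölder norm of $y^\circ-y_a$. Put

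$$\Phi:=1+\frac{\|u_0-u^\circ\|^2}{2\mu},\qquad\varepsilon:=\frac{\tau^\circ}{8\Phi}.$$

For $\mu\le\mu_0$ we have $\varepsilon\ge\mu/C_*$.

### 3.2. Reduction to finitely many constraints

**Lemma 3.1.** *Let $\mu\le\mu_0$ and $0<\delta\le\frac12$. There is a finite set $\mathcal Z\subset\bar\Omega$ with $\ln|\mathcal Z|\le C_*\ln\frac1{\mu\delta}$ for which the events $E_t:=\{y>y_a-t\text{ on }\mathcal Z\}$ satisfy*

$$\gamma_u(E_0)\ge e^{-\Phi},\qquad\gamma_u(E_t)\le e^{t/(2\varepsilon)}\gamma_u(E_0),\qquad\gamma_u(y\ge y_a\text{ in }\bar\Omega)\ge(1-\delta)\gamma_u(E_0)$$

*for all $t\ge0$ and all $u$ on the segment $[u^\circ,u_0]$.*

*Proof.* A Cameron–Martin shift of norm $k$ decreases the centered Gaussian measure of a symmetric set by at most the factor $e^{-k^2/2}$ [19]. Hence, for every finite $\mathcal Z$,

$$\gamma_u(E_{-\tau^\circ/2})\ge\gamma_u\big(\|y-y^\circ\|_\infty<\tau^\circ/2\big)\ge e^{-\Phi}.$$

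By Prékopa's theorem, the nonpositive function $t\mapsto\ln\gamma_u(E_t)$ is concave. Its slope on $[-\tau^\circ/4,\infty)$ is therefore at most $4\Phi/\tau^\circ=1/(2\varepsilon)$. This proves the first two claims and also gives $\gamma_u(E_{-\delta\varepsilon})\ge(1-\frac\delta2)\gamma_u(E_0)$.

Since $\mu\Phi\le C_*$, the $C^{0,\beta/2}$-norm of $y-y_a$ is at most $C_*\sqrt{\ln(2/\delta)}$ outside an event of probability $\frac\delta2e^{-\Phi}$. Let $\mathcal Z$ be a net of $\bar\Omega$ with width $\eta$ and at most $C_*(1+\eta^{-d})$ points, where $C_*\sqrt{\ln(2/\delta)}\,\eta^{\beta/2}=\delta\varepsilon$. Outside the exceptional event, $E_{-\delta\varepsilon}$ implies $y\ge y_a$ everywhere. This proves the third claim. ∎

### 3.3. Complexity in function space

**Theorem 3.2.** *Consider (P) under the assumptions of section 1. Let $\mu\le\mu_0$, $0<\delta\le\frac12$, $M\ge1$, and $\ell:=C_*\ln\frac M{\mu\delta}$.*

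1. *Given one draw from an $M$-warm distribution for $\Pi_\mu$, a field within distance $2\delta$ of $\Pi_\mu$ can be generated with at most*
$$\mu^{-d/(3d+2\beta)}\,e^{C_*\sqrt{\ell\ln\ell}}$$
*Newton systems.*
2. *Without a warm start, $\mu^{-1/2}$ times this number suffices, with $M=1$.*

*Proof.* Let $z_1,\dots,z_m$ be the points of $\mathcal Z$ with $a(z_i)\ne0$. At the other points the constraint always holds, by the Slater condition. If $m=0$, sampling $\gamma_{u_0}$ suffices. Otherwise identify $U_m:=\operatorname{span}\{a(z_i)\}$ with $\mathbb R^n$, and define $x\in U_m$ by

$$y(z_i)=y(0)(z_i)+\sqrt\mu\,\langle a(z_i),x\rangle.$$

Under $\gamma_u$, the law of $x$ is $N(P_{U_m}u/\sqrt\mu,\,I)$. Put $s_i(x):=y(z_i)-y_a(z_i)$, so that $a_i=\sqrt\mu\,a(z_i)$. The law $\pi^u$ of $x$ under $\gamma_u(\cdot\,|E_0)$ is then a target as in section 2, with $\varsigma=1$.

For $u\in[u^\circ,u_0]$, Lemma 3.1 gives (A1), and (A2) is automatic. Conditioning a standard Gaussian on an event of probability at least $e^{-\Phi}$ moves its mean by at most $\sqrt{2\Phi}$. Hence $\mathbb E_{\pi^u}s_i\le C_*$, and (A3) holds.

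Choose a net of $\{z_1,\dots,z_m\}$ with at most $k:=\lceil\mu^{-d/(3d+2\beta)}\rceil$ points and width $C_*k^{-1/d}$. Let $V_0$ be the orthogonal complement in $U_m$ of the corresponding vectors $a(z)$. Then $r_0\le k$ and

$$(w/\varepsilon)^{2/3}\le C_*\big(\mu^{-1/2}k^{-\beta/d}\big)^{2/3}\le C_*\mu^{-d/(3d+2\beta)}.$$

So Theorem 2.15 gives the cost in (1) for each target $\pi^u$.

(1) By Lemma 3.1, $\Pi_\mu$ is 2-warm for $\gamma_{u_0}(\cdot\,|E_0)$ and within distance $\delta$ of it. The given draw thus provides a $2M$-warm start for $\pi^{u_0}$. Run RNS, and then draw $y$ from the Gaussian conditional law of $\gamma_{u_0}$ given $x$. The error is at most $e^{-\ell}+\delta\le2\delta$.

(2) Since $\gamma_{u^\circ}(E_0)\ge\frac12$, we can sample $\pi^{u^\circ}$ by rejection. Move $u$ to $u_0$ in at most $C_*\mu^{-1/2}$ steps of norm at most $\sqrt\mu$. The density of each target with respect to the next is proportional to $e^{\zeta^Tx}$ with $|\zeta|\le1$. Its second moment is $e^{\Psi(2\zeta)-2\Psi(\zeta)}$, where $\Psi$ is the log-Laplace transform of the next target. Since $\nabla^2\Psi\preceq I$, this is at most $e$. Remark 2.16 applies, and we finish as in (1). ∎

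*Remark 3.3.* Each Newton system here is the optimality system of an unconstrained linear-quadratic control problem with weighted point tracking terms. The bound is uniform over any family of discretizations for which the quantities determining $C_*$ are uniformly controlled.

For distributed control of the Poisson equation as in [15, section 3.1], every $\beta<1$ is admissible for $d=2$, and $\beta=\frac12$ is admissible for $d=3$. If $M/\delta$ is polynomial in $1/\mu$, the warm start bounds are $\mu^{-1/4-o(1)}$ and $\mu^{-3/10-o(1)}$.

## 4. Application to polytopes

Let $B_R$ denote the open Euclidean ball of radius $R$ about the origin.

**Theorem 4.1.** *Let $n\ge2$, and let $K$ be an open polytope given by $m$ inequalities, with $B_1\subset K\subset B_R$. Let $\pi$ be uniform on $K$. For $0<\delta\le\frac12$ and $M\ge1$, put $\ell:=C\ln(mRM/\delta)$. A sample within distance $\delta$ of $\pi$ can be generated with the following numbers of Newton systems:*

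1. *$C\ell^8n$, from an $M$-warm start;*
2. *$\chi^{1/3}n^{2/3}e^{C\sqrt{\ell\ln\ell}}$, from an $M$-warm start, if $\operatorname{Cov}\pi\preceq\chi I$ for a known $\chi\in[1,R^2]$;*
3. *$C\ell^9n^{3/2}$, without a warm start.*

*Proof.* Normalize the constraints so that $|a_i|=1$. Discard those whose hyperplanes miss $\bar B_R$, which does not change $K$. Then $s_i(0)\ge1$, and $s_i\le2R$ on $K$. Since $K_t\subset(1+t)K$, condition (A1) holds for $q=0$ with $\varepsilon:=1/(2n)$.

For a log-concave density on $\mathbb R$, the product of its supremum and its standard deviation lies in $[1/\sqrt{12},1]$. Applying this to one-dimensional marginals and using $\pi\le2\pi_\varepsilon$, which needs only (A1), gives $\operatorname{Cov}\pi_\varepsilon\preceq48\operatorname{Cov}\pi$.

By [12], the Poincaré constant of a log-concave measure on $\mathbb R^n$ is at most $C\ln n$ times the largest eigenvalue of its covariance. Take $\chi=R^2$ if no better bound is known, and substitute $x=\sqrt{C\chi\ln n}\,x'$. In the new coordinates (A2) holds, $|a_i|=\sqrt{C\chi\ln n}$, and (A3) holds because $n\le m$.

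(1) Apply Theorem 2.10 with $(r,\rho)=(n,1)$.

(2) Apply Theorem 2.15 with $V_0=\mathbb R^n$. Here $w/\varepsilon\le Cn\sqrt{\chi\ln n}$.

(3) In the original coordinates, let $\pi^\lambda\propto e^{-\lambda|x|^2/2}\mathbf 1_K$, with normalizing constant $I(\lambda)$. The inclusion $K_t\subset(1+t)K$ again gives (A1) with $\varepsilon=1/(2n)$. After scaling by $\sqrt\lambda$, Assumption 2.1 holds with $\varsigma=1$ whenever $\lambda\ge1/(2R^2)$.

For $\lambda=2n$, the Gaussian gives $B_1$ mass at least $\frac12$, so $\pi^\lambda$ can be sampled by rejection. Multiply $\lambda$ repeatedly by $1-\eta$, where $\eta:=1/(2\sqrt n)$, until $\lambda\le R^{-2}$. This takes at most $C\ell\sqrt n$ phases, and the last measure is 2-warm for $\pi$.

The function $\lambda^nI(\lambda)=\int_{\lambda K}e^{-|x|^2/(2\lambda)}dx$ is log-concave by Prékopa's theorem. As in standard annealing arguments, this gives

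$$\int\Big(\frac{d\pi^\lambda}{d\pi^{(1-\eta)\lambda}}\Big)^2d\pi^{(1-\eta)\lambda}=\frac{I((1+\eta)\lambda)\,I((1-\eta)\lambda)}{I(\lambda)^2}\le(1-\eta^2)^{-n}\le\frac43.$$

Apply Theorem 2.10 with $(r,\rho)=(n,1)$ in every phase, and use Remark 2.16. ∎

*Remark 4.2.* If $\pi$ has mean zero and identity covariance, then $B_1\subset K\subset B_{n+1}$ [10, Theorem 4.1]. For $m$, $M$, and $1/\delta$ polynomial in $n$, part (2) then gives $n^{2/3+o(1)}$ Newton systems. This count excludes finding the isotropic position and the warm start. We do not know whether the exponent $2/3$ is optimal, or whether the factor $e^{C\sqrt{\ell\ln\ell}}$ in Theorem 2.13 can be replaced by a power of $\ell$.
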